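# Adaptive Fictitious Domain Wavelet Methods for the Stokes Problem — Optimal Rates and the Regularity of the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive scheme is developed for the Stokes problem on an arbitrary bounded Lipschitz domain in $\mathbb R^d$. It uses only shift-invariant spline wavelets, of unrelated orders for velocity and pressure. In the first part its output is shown to be as small, up to constants, as the best adaptive approximation of the solution by polynomials on overlapping dyadic patches, with errors measured on the physical domain only. Whenever this approximation converges at an algebraic rate, the work obeys the same rate, apart from sorting. We assume that near-best approximations of the force are available and that certain local boundary integrals have unit cost. In the second part the rate is related to the boundary, for smooth forces. On $C^1$ domains the supremum of the best $N$-term rates of the flow equals that of the boundary charts in $H^{1/2}$, for all forces outside a proper subspace. A planar Lipschitz domain admits arbitrarily high rates for all smooth forces if and only if its boundary does.

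**Key Words:** Stokes problem, fictitious domains, spline wavelets, tree approximation, optimal complexity, Besov regularity.

## 1. Introduction

Dahlke, Dahmen and Urban [9] proved that an adaptive wavelet scheme solves the Stokes problem at the rate of best $N$-term approximation, within a certain range of rates and without any LBB condition. They also showed that the corner singularities of a polygon permit arbitrarily high rates. Both conclusions concern special geometries. The scheme needs wavelets fitted to a parametric decomposition of the domain, and the regularity theory needs explicit singular functions.

Having observed the cost of fitted bases, they propose in [9, Section 6.3] to use wavelets on a fictitious domain instead. There is a well-known obstacle. If the boundary condition is appended by Lagrange multipliers, the extended solution has in general a kink along the boundary $\Gamma$. Resolving the kink limits the rate to $1/(2(d-1))$, whatever the order of the wavelets. The optimality theorem of Berrone, Bonito, Stevenson and Verani [1] refers to this extended solution. Mommer [21] introduced a least squares formulation designed to preserve smoothness. We know of no scheme with unfitted bases that has been proved to attain the adaptive rates of the physical solution on general Lipschitz domains.

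Our first result, Theorem 4.1, provides such a scheme. Let $N(\varepsilon)$ be the least number of overlapping dyadic patches, organized in a tree, on which polynomials approximate the solution within $\varepsilon$ *in the physical domain*. The scheme reaches accuracy $\varepsilon$ with $O(N(c\varepsilon))$ wavelets. If $N(\varepsilon)=O(\varepsilon^{-1/s})$, it needs $O(\varepsilon^{-1/s})$ operations apart from sorting. No term for the approximation of the boundary enters these bounds. As in [9], the operation count rests on assumptions about access to the data, stated in Section 3.1.

The underlying observation is that a kink is expensive only if it has to be resolved accurately. Reducing the current error by a fixed factor requires a fixed relative accuracy, which costs a fixed factor in the number of unknowns. After each such reduction we discard the exterior values and extend anew.

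Our second result, Theorem 5.1, says what the attainable rate is. Let $s(U)$ be the supremum of the best $N$-term rates of the solution $U=(u,p)$ in $H^1\times L_2$. Let $s(\Gamma)$ be the corresponding number for the boundary charts in $H^{1/2}$. On every bounded $C^1$ domain,

$$s(U)=s(\Gamma)$$

for all smooth forces outside a proper subspace, and $s(U)\ge s(\Gamma)$ for the remaining ones. For planar Lipschitz domains, $s(U)=\infty$ holds for all smooth forces exactly when $s(\Gamma)=\infty$. This identifies all planar Lipschitz domains that behave like the polygons of [9].

The existing Besov theory on Lipschitz domains, initiated by Dahlke and DeVore [10] and developed for the Stokes system in [15, 20], gives bounds valid for the whole class. Worst-case $C^1$ domains are studied in [4, 8]. The multiplier theory of Maz'ya and Shaposhnikova [19] relates regularity to the individual boundary, but for integrability indices above one and under scale-invariant hypotheses. The Besov spaces relevant to adaptivity have indices tending to zero and do not embed into $C^1$.

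Several of our tools are borrowed. Alternating a perturbed iteration with coarsening comes from [6, 9], and least squares formulations with a boundary residual from [11]. Evaluating the residual as a whole, with a fixed relative accuracy, is due to Stevenson [24]. Extrapolation of spline coefficients near the boundary appears in [5, 18]. We also use the tree algorithm of Binev and DeVore [2].

Section 2 sets up the problem in $\ell_2$. The scheme is described in Section 3 and its complexity is estimated in Section 4. Section 5 contains the regularity theory.

## 2. The Stokes Problem in Unfitted Coordinates

**2.1. The Setting.** Let $d\ge2$ and let $\Omega$ be a connected Lipschitz domain with $\overline\Omega\subset(0,1)^d$, boundary $\Gamma$ and surface measure $\sigma$. For $f\in H^{-1}(\Omega)^d$ let $U=(u,p)$ solve

$$-\Delta u+\nabla p=f,\qquad \operatorname{div}u=0\quad\text{in }\Omega,\qquad u|_\Gamma=0. \tag{2.1.1}$$

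For pairs $V=(v,q)$ we write

$$\mathcal GV:=(\nabla v,q),\qquad |V|_D:=\|\mathcal GV\|_{L_2(D)},\qquad \|V\|_\Omega^2:=\|v\|_{H^1(\Omega)}^2+\inf_{c\in\mathbb R}\|q-c\|^2_{L_2(\Omega)}.$$

The norm of $H^{-1}(D)$ is dual to $\|\nabla\cdot\|_{L_2(D)}$. Up to Section 4.1, constants depend only on $\Omega$ and on the wavelets, unless indicated otherwise.

Well-posedness of the inhomogeneous Stokes problem, the Nečas inequality [16] and the divergence theorem give

$$\|V\|_\Omega\sim\|-\Delta v+\nabla q\|_{H^{-1}(\Omega)}+\|\nabla\operatorname{div}v\|_{H^{-1}(\Omega)}+\|v\|_{H^{1/2}(\Gamma)}. \tag{2.1.2}$$

Let $aD$ be the open concentric dilate of a cube $D$. We use the Poincaré and trace inequalities in the following local form. If $D$ meets $\overline\Omega$ and has side $\ell\lesssim1$, then for a suitable constant $c=c(v,D)$

$$\ell^{-1}\|v-c\|_{L_2(\Omega\cap D)}+\ell^{-1/2}\|v-c\|_{L_2(\Gamma\cap D)}+|v|_{H^{1/2}(\Gamma\cap D)}\lesssim\|\nabla v\|_{L_2(\Omega\cap C_\Omega D)}. \tag{2.1.3}$$

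**2.2. Cubes and Trees.** Let $\mathcal D$ consist of the half-open dyadic subcubes $Q$ of $[0,1)^d$ that meet $\overline\Omega$. Their level is $j(Q)$ and their side is $\ell(Q)=2^{-j(Q)}$. Each $Q\in\mathcal D$ either lies in $\Omega$ or meets $\Gamma$. In the second case we call it a *boundary cube*. A boundary cube satisfies $\sigma(\Gamma\cap3Q)\sim\ell(Q)^{d-1}$ and contains $O(2^{k(d-1)})$ boundary cubes of level $j(Q)+k$.

For each $Q\in\mathcal D$ fix a dyadic cube $Q^\circ\subset\Omega\cap3Q$ with $\ell(Q^\circ)\sim\ell(Q)$, taking $Q^\circ=Q$ if $Q\subset\Omega$. Norms of polynomials on $Q^\circ$ and on a fixed dilate of $Q$ are uniformly equivalent.

A *tree* $\mathcal T$ is a finite subset of $\mathcal D$ that is closed under taking parents and contains the levels $0$ and $1$. Its *leaves*, denoted by $\partial\mathcal T$, are the cubes of $\mathcal D\setminus\mathcal T$ whose parent is in $\mathcal T$. They are disjoint and cover $\overline\Omega$. Adding $k$ generations to $\mathcal T$ gives the tree $\mathcal T^{(k)}$.

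Fix a large odd integer $\Lambda$, depending on $\Omega$ and on the spline orders below, and fix $k_1$ with $2^{k_1}\ge\Lambda+30$. A tree is *graded* if any two leaves with $\Lambda Q\cap\Lambda R\ne\emptyset$ differ by at most one level. The patches $\Lambda Q$ of its leaves then have bounded overlap.

Let $\mathcal T^+$ consist of all $Q\in\mathcal D$ whose center is within maximum-norm distance $4\Lambda\ell(Q)$ of the center of a cube of $\mathcal T$ of the same level. This is a tree with $\#\mathcal T^+\lesssim\#\mathcal T$, and it is graded. Indeed, suppose that its leaves $Q,R$ have intersecting patches and $j(R)\ge j(Q)+2$. The parent of $R$ is within $2\Lambda\ell(Q)$ of a cube of $\mathcal T$. The ancestor of that cube on level $j(Q)$ is within $(3\Lambda+1)\ell(Q)$ of $Q$. Hence $Q\in\mathcal T^+$, a contradiction.

REMARK 2.1. Let $\mathcal S\supset\mathcal T$ be graded. Each leaf $Q$ of $\mathcal S$ lies in a leaf $\hat Q$ of $\mathcal T$, and $3Q\subset3\hat Q$. If $\mathcal S\supset\mathcal T^{(k_1)}$, then even $(\Lambda+2)Q\subset3\hat Q$. When $Q$ inherits a polynomial approximation from $\hat Q$, the sum of the squared errors on these patches therefore grows at most by a constant factor. This holds for $L_2$ and for $H^{-1}$ errors.

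Fix orders $m_X\ge2$ and $m_M\ge1$. Let $\Pi$ be the space of polynomial pairs whose velocity has coordinate degree $<m_X$ and whose pressure has coordinate degree $<m_M$. Our benchmark is

$$e(Q):=\inf_{P\in\Pi}|U-P|_{\Omega\cap3Q},\qquad N(\varepsilon):=\min\Big\{\#\mathcal T:\ \sum_{Q\in\partial\mathcal T}e(Q)^2\le\varepsilon^2\Big\}. \tag{2.2.1}$$

It involves no extension of $U$, and it imposes no boundary, continuity or divergence constraint on the polynomials.

The following result is from [2].

PROPOSITION 2.2. *Let $t\ge0$ be defined on $\mathcal D\setminus\mathcal T$, with $t(Q)$ at least the sum of its values on the children of $Q$. There is a routine* **TREE**$[t,\mathcal T,\eta]$ *which finds a tree $\mathcal T'\supset\mathcal T$ with $\sum_{\partial\mathcal T'}t\le\eta^2$ and*

$$\#\mathcal T'\lesssim\min\Big\{\#\mathcal S:\ \mathcal S\supset\mathcal T,\ \sum_{\partial\mathcal S}t\le c\eta^2\Big\},$$

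*whenever such an $\mathcal S$ exists. Apart from sorting, it uses $O(\#\mathcal T')$ operations and evaluations of $t$. The constants depend only on $d$.*

**2.3. Wavelet Coordinates.** Let $\Psi$ be composed of isotropic tensor product biorthogonal spline wavelets on $\mathbb R^d$ [7], of order $m_X$ for the velocity and $m_M$ for the pressure. Primal and dual functions are compactly supported, and the scaling functions of level $0$ are included. We normalize $\Psi$ to be a Riesz basis of $H^1(\mathbb R^d)^d\times L_2(\mathbb R^d)$ and write $V=\mathbf v^T\Psi$. Only functions near $\Omega$ will occur, so one may equally work on a periodic box.

An *atom* of level $j$ is a function with mean zero, bounded by $C2^{jd/2}$, supported in a cube of side $C2^{-j}$, and piecewise polynomial of bounded degree on the dyadic cells of level $j+C$. All our families of atoms have bounded overlap on each level.

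LEMMA 2.3. *If $g$ is piecewise polynomial of bounded degree on the cells of level $i$, then*

$$\sum_{a\text{ of level }j}|(g,a)|^2\lesssim2^{-(j-i)}\|g\|_{L_2}^2,\qquad j\ge i. \tag{2.3.1}$$

*Moreover, $\|\sum c_aa\|_{L_2}^2\lesssim\sum c_a^2$, and $\sum_a|(g,a)|^2\lesssim\|g\|_{L_2}^2$ for every $g\in L_2$.*

**Proof:** The atoms whose supporting cubes meet a face of a level $i$ cell occupy a fraction $O(2^{i-j})$ of that cell. For each of the others we may subtract a constant from $g$, which gains a factor $2^{i-j}$. Inverse estimates now give (2.3.1). Thus the blocks of the Gram matrix of the atoms have norms $O(2^{-|i-j|/2})$, and the remaining claims follow. ∎

**2.4. Well-Posedness in $\ell_2$.** We attach a bounded number of functionals to each $Q\in\mathcal D$.

Let $h_Q$ be the multilinear hat function of level $j(Q)$ at the lower corner of $Q$, scaled so that $\|\nabla h_Q\|_{L_2}=1$. Call it *interior* if the $2^d$ cells of its support lie in $\Omega$. In that case we attach to $Q$ the functionals

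$$(\nabla v_i,\nabla h_Q)-(q,\partial_ih_Q),\qquad(\operatorname{div}v,\partial_ih_Q),\qquad i=1,\dots,d. \tag{2.4.1}$$

For a boundary cube let $\mu_Q(v)$ be the mean of $v$ over $\Gamma\cap3Q$. We attach to $Q$ the components of

$$\ell(Q)^{d/2-1}\big(\mu_Q(v)-\mu_{Q'}(v)\big), \tag{2.4.2}$$

for all boundary cubes $Q'$ of level $j(Q)-1$ with $3Q'\cap3Q\neq\emptyset$. To the root we attach $\mu_Q(v)$ itself.

Let $\mathbf L$ be the matrix of all these functionals with respect to $\Psi$. Let $\mathbf L_k$ retain the entries whose row and column levels differ by at most $k$. It has $O(2^{kd})$ nonzero entries per row and column.

PROPOSITION 2.4. *One has*

$$\|\mathbf L\mathbf v\|\sim\|V\|_\Omega\sim\operatorname{dist}(\mathbf v,\ker\mathbf L),\qquad\|\mathbf L-\mathbf L_k\|\lesssim2^{-k/2}. \tag{2.4.3}$$

**Proof:** We first show that $\sum|\langle r,h_Q\rangle|^2\sim\|r\|_{H^{-1}(\Omega)}^2$, where the sum runs over the interior hats. The upper bound holds because the $\nabla h_Q$ are atoms.

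For the lower bound, extend $w\in H_0^1(\Omega)$ by zero. Let $J_jw$ be the combination of interior hats of level $j$ whose nodal values are the means of $w$ over their supports. Then $J_0w=0$, $J_jw\to w$ in $L_2$, and $J_jw-J_{j-1}w=\sum_{j(Q)=j}c_Qh_Q$ involves only interior hats. We claim that

$$|c_Q|\lesssim\ell(Q)^{-1}\inf_{a\text{ affine}}\|w-a\|_{L_2(CQ)}.$$

Away from $\Gamma$ this holds because $c_Q$ annihilates affine functions. Near $\Gamma$ the function $w$ vanishes on an exterior cube in $CQ$ of comparable size, so the infimum is comparable to $\|w\|_{L_2(CQ)}$. By Dorronsoro's inequality [14], the squares of the right-hand sides sum to at most $C\|\nabla w\|^2_{L_2}$. The lower bound follows by duality.

Next, the square of (2.4.2) is bounded by

$$C\ell(Q)^{-d}\iint_{(\Gamma\cap15Q)^2}|v(x)-v(y)|^2\,d\sigma\,d\sigma. \tag{2.4.4}$$

Since $\sum_{Q:\,x,y\in15Q}\ell(Q)^{-d}\lesssim|x-y|^{-d}$, these terms sum to at most $C|v|^2_{H^{1/2}(\Gamma)}$.

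Conversely, group the nodal hats of each level into a partition of unity $(\chi_Q)$ on $\Gamma$, indexed by the boundary cubes, with $\chi_Q=0$ outside $3Q$. Consider

$$w:=\mu_{\rm root}\chi_{\rm root}+\sum_{Q,Q'}(\mu_Q-\mu_{Q'})\chi_Q\chi_{Q'}.$$

On $\Gamma$ its partial sums equal $\sum_{j(Q)=j}\mu_Q\chi_Q$, which tends to $v$ in $L_2(\Gamma)$. The gradients of the products are multiples of atoms. Hence $\|v\|_{H^{1/2}(\Gamma)}\lesssim\|w\|_{H^1}$ is bounded by the $\ell_2$ norm of the boundary functionals.

The first equivalence in (2.4.3) now follows from (2.1.2). The second follows by extending $V|_\Omega$ boundedly to $\mathbb R^d$.

It remains to show that the block with row level $i$ and column level $j$ has norm $O(2^{-|i-j|/2})$. For (2.4.1) this is (2.3.1). For (2.4.2), let $w$ be a combination of velocity wavelets of level $j$ with coefficients $\mathbf w$. If $i\ge j$, each functional is $O(2^{-id/2}\|\nabla w\|_{L_\infty(15Q)})$, and counting boundary cubes bounds the sum of squares by $C2^{j-i}\|\mathbf w\|^2$. If $i<j$, the sum of squares is at most $C2^i\|w\|^2_{L_2(\Gamma)}\lesssim2^{i-j}\|\mathbf w\|^2$. ∎

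The residual $\mathbf r(V)$ is the sequence of our functionals applied to $U-V$. Its entries involve only $V$ and the numbers $\langle f_i,h_Q\rangle$.

## 3. An Adaptive Strategy

**3.1. Access to the Data.** Put

$$t(Q;v):=\int_{\Gamma\cap Q}\int_{\Gamma\cap3Q}\frac{|v(x)-v(y)|^2}{|x-y|^d}\,d\sigma(y)\,d\sigma(x),\qquad \operatorname{osc}(Q):=\inf_g\|f-g\|_{H^{-1}(\Omega\cap3Q)},$$

where $g$ runs over the polynomial fields of coordinate degree $<\max(m_X,m_M)$. The function $t(\cdot\,;v)$ satisfies the hypothesis of Proposition 2.2.

*Assumption $\Gamma$: For each dyadic cube $Q$ the following are available at unit cost: whether $Q$ meets $\overline\Omega$, whether $Q\subset\Omega$, the integrals over $\Gamma\cap Q$ of the monomials of coordinate degree $<m_X$, and the quadratic form $t(Q;\cdot)$ on the splines of level $j(Q)$.*

This is a bounded amount of information per cube, and it does not depend on $f$. We do not analyse the cost of producing it from a particular representation of $\Gamma$. Volume integrals over cut cells are not needed.

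*Assumption f: The numbers $\langle f_i,h_Q\rangle$ are available at unit cost. For each $\eta>0$ a tree $\mathcal T_f(\eta)$ with $\sum_{\partial\mathcal T_f(\eta)}\operatorname{osc}(Q)^2\le\eta^2$ is available at a cost proportional to its size. This size is at most a fixed multiple of the least one possible for the tolerance $c\eta$, with $c>0$ fixed.*

Applying the Stokes operator to $U-P$ shows that $\operatorname{osc}(Q)\lesssim e(Q)$. Therefore

$$\#\mathcal T_f(\eta)\lesssim N(c\eta). \tag{3.1.1}$$

DEFINITION 3.1. *A pair $(V,\mathcal T)$ is $\varepsilon$-admissible if $\mathcal T$ is graded, $V$ is a spline of level $j(Q)$ on $3Q$ for each leaf $Q$, and*

$$\|U-V\|_\Omega\le\varepsilon,\qquad\sum_{Q\in\partial\mathcal T}\inf_{P\in\Pi}|V-P|^2_{3Q}\le\varepsilon^2. \tag{3.1.2}$$

The second inequality refers to the full patches, including their exterior parts. It will make small cut cells harmless. For $0<\delta<1$ let $k(\delta)$ be the least $k\ge k_1$ with $2^{-k}\le\delta^2$.

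**3.2. The Residual.** The first routine acts on an $\varepsilon$-admissible pair.

**RES** $[V,\mathcal T,\varepsilon,\delta]\to\tilde{\mathbf r}$

(i) Compute $\mathcal T_1:=$ **TREE**$[t(\cdot\,;v),\mathcal T,\delta\varepsilon]$.

(ii) Set $\mathcal S:=(\mathcal T_1\cup\mathcal T_f(\delta\varepsilon))^+$.

(iii) Let $\tilde{\mathbf r}$ consist of the entries of $\mathbf r(V)$ attached to $\mathcal S^{(k(\delta))}$.

LEMMA 3.2. *One has $\|\mathbf r(V)-\tilde{\mathbf r}\|\lesssim\delta\varepsilon$, uniformly in $\delta$.*

**Proof:** Write $k=k(\delta)$. By Remark 2.1 the leaves $Q$ of $\mathcal S$ carry polynomials $P_Q$ and $g_Q$ with

$$\sum_Q|V-P_Q|_{3Q}^2\lesssim\varepsilon^2,\qquad\sum_Q\|f-g_Q\|^2_{H^{-1}(\Omega\cap3Q)}\lesssim(\delta\varepsilon)^2.$$

On $\Omega\cap3Q$ we split $(f+\Delta v-\nabla q,\nabla\operatorname{div}v)$ into three parts: $(f-g_Q,0)$, the contribution of $V-P_Q$, and a polynomial $r_Q$. We test with the interior hats $h_R$, $R\subset Q$, $j(R)\ge j(Q)+k$, and sum the squares.

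By Lemma 2.3 the first part yields at most $C\|f-g_Q\|^2_{H^{-1}(\Omega\cap3Q)}$, and the second at most $C2^{-k}|V-P_Q|^2_{3Q}$. Since $\|h_R\|_{L_2}\sim\ell(R)$, the third yields at most

$$C4^{-k}\ell(Q)^2\|r_Q\|^2_{L_2(3Q)}\lesssim4^{-k}\|r_Q\|^2_{H^{-1}(Q^\circ)}.$$

On $Q^\circ$ the polynomial $r_Q$ is the full residual minus the first two parts. Hence $\sum_Q\|r_Q\|^2_{H^{-1}(Q^\circ)}\lesssim\varepsilon^2$, which settles the entries (2.4.1).

Now let $R\notin\mathcal S^{(k)}$ be a boundary cube, and let $x,y\in\Gamma\cap15R$. By gradedness the leaf $Q$ of $\mathcal S$ containing $x$ has $\ell(Q)\ge2^{k-1}\ell(R)\ge15\ell(R)$. Thus $y\in3Q$. Summing (2.4.4) over these $R$ gives at most $C\sum_{\partial\mathcal S}t(Q;v)\le C(\delta\varepsilon)^2$. ∎

**3.3. The Correction.** Fix $0<\omega\le\|\mathbf L\|^{-2}$. The parameters $\delta',k,K$ in the next routine depend only on $\delta$.

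**CORR** $[V,\mathcal T,\varepsilon,\delta]\to(V',\mathcal S')$

(i) Compute $\tilde{\mathbf r}:=$ **RES**$[V,\mathcal T,\varepsilon,\delta']$.

(ii) Starting from $\mathbf w=0$, perform $K$ steps of $\mathbf w\leftarrow\mathbf w+\omega\mathbf L_k^T(\tilde{\mathbf r}-\mathbf L_k\mathbf w)$. Set $V':=V+\mathbf w^T\Psi$.

(iii) Add to $\mathcal T$ all $Q\in\mathcal D$ for which $3Q$ meets the support of a wavelet of level $\ge j(Q)$ occurring in $\mathbf w$. Apply the operation $^+$ and call the result $\mathcal S'$.

LEMMA 3.3. *For each $\delta$ the parameters can be chosen so that*

$$\|U-V'\|_\Omega\lesssim\delta\varepsilon,\qquad\sum_{Q\in\partial\mathcal S'}\inf_{P\in\Pi}|V'-P|_{3Q}^2\lesssim\varepsilon^2,$$

*uniformly in $\delta$. For each leaf $Q$ of $\mathcal S'$, the pair $V'$ is a spline of level $j(Q)$ on $3Q$.*

**Proof:** Let $\mathbf e\perp\ker\mathbf L$ solve $\mathbf L\mathbf e=\mathbf r(V)$. By (2.4.3) we have $\|\mathbf e\|\lesssim\varepsilon$, and the iteration with the exact $\mathbf L$ and $\mathbf r(V)$ converges to $\mathbf e$ with a fixed factor $\rho<1$. Comparing the two iterations gives

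$$\|\mathbf w-\mathbf e\|\le\big(C\rho^K+C_K(\delta'+2^{-k/2})\big)\varepsilon.$$

Choose first $K$, and then $\delta'$ and $k$, to make this at most $\delta\varepsilon$. This gives the first estimate. The second follows from (3.1.2), Remark 2.1 and $\|\mathbf w\|\lesssim\varepsilon$. The last claim holds by step (iii). ∎

**3.4. Coarsening and Renewed Extension.** Thresholding the wavelet coefficients of $V'$ would preserve the kink created by the correction. We therefore use quantities that depend on $V'|_\Omega$ only.

For a pair $W$ on $\Omega$ let $P_QW\in\Pi$ minimize $|W-P|_{Q^\circ}$ and have the same velocity mean on $Q^\circ$ as $W$. Set

$$\alpha(Q;W)^2:=\sum_{Q'}|P_QW-P_{Q'}W|_Q^2,$$

where $Q'\in\mathcal D$ runs over the children of $Q$ and over the cubes of level $j(Q)$ in $\Lambda Q$. Here and below, inclusions between cubes are understood up to null sets. The seminorm $\alpha(Q;\cdot)$ vanishes on $\Pi$ and involves only $\Omega\cap(\Lambda+2)Q$.

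Since $\mathcal G\Pi$ contains all constants, $\alpha(Q;W)^2$ is a sum of boundedly many terms $(\mathcal GW,a)^2$, with atoms $a$ of level $j(Q)$ supported in $\Omega$. Lemma 2.3 therefore applies to these quantities. We also need a converse.

LEMMA 3.4. *For $Q\in\mathcal D$,*

$$|W-P_QW|^2_{\Omega\cap\Lambda Q}\lesssim\sum_{R\subset\Lambda Q,\ j(R)\ge j(Q)}\alpha(R;W)^2.$$

**Proof:** Since $\alpha(Q;W)$ controls the differences to the neighbouring polynomials, it suffices to bound $|W-P_QW|^2_{\Omega\cap Q}$ by the sum over $R\subset Q$. Almost everywhere on $\Omega\cap Q$,

$$\mathcal G(W-P_QW)=\sum_{R\subset Q}\Delta_R,\qquad\Delta_R:=\sum_{R'\text{ child of }R}\mathcal G(P_{R'}W-P_RW)\,1_{R'},$$

and $\|\Delta_R\|_{L_\infty}\lesssim|R|^{-1/2}\alpha(R;W)$.

The terms with $R\subset\Omega$ are differences of nested orthogonal projections, so they are mutually orthogonal. The boundary cubes of level $j+n$ cover a fraction $O(2^{-n})$ of a cube of level $j$. Hence the sums of the boundary terms on two such levels are almost orthogonal, with a factor $O(2^{-n/2})$. ∎

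Next we assemble the local polynomials into a spline, one component at a time. Let $\phi_{j,z}$ be the B-splines of level $j$ of the relevant order. Put $\Omega_j:=\bigcup\{3Q:Q\in\mathcal D,\ j(Q)=j\}$. These sets decrease with $j$.

For each $\phi_{j,z}$ not vanishing identically on $\Omega_j$, choose $Q_{j,z}\in\mathcal D$ of level $j$ such that $\phi_{j,z}\not\equiv0$ on $3Q_{j,z}$. Let $g_{j,z}$ be the coefficient of $\phi_{j,z}$ in the B-spline expansion of $P_{Q_{j,z}}W$. Put $I_j:=\sum_zg_{j,z}\phi_{j,z}$ and $I_{-1}:=0$. The refinement equation gives coefficients with $I_j-I_{j-1}=\sum_zc_{j,z}\phi_{j,z}$ on $\Omega_j$. Define

$$E_{\mathcal T}W:=\sum_{Q_{j,z}\in\mathcal T}c_{j,z}\phi_{j,z}. \tag{3.4.1}$$

LEMMA 3.5. *If $\mathcal T$ is graded, then $E_{\mathcal T}W$ is a spline of level $j(Q)$ on $3Q$ for each leaf $Q$, and*

$$\|W-E_{\mathcal T}W\|_\Omega^2+\sum_{Q\in\partial\mathcal T}|E_{\mathcal T}W-P_QW|^2_{3Q}\lesssim\sum_{Q\in\partial\mathcal T}|W-P_QW|^2_{\Omega\cap\Lambda Q}.$$

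**Proof:** Let $Q$ be a leaf of level $j$, and let $\phi_{i,z}\not\equiv0$ on $3Q$. If $i\le j-2$, then $Q_{i,z}\in\mathcal T$. Otherwise $Q_{i,z}$ would lie in a leaf of level $\le j-2$ whose patch meets $3Q$. If $i\ge j+1$, then $Q_{i,z}\notin\mathcal T$. Otherwise $\Lambda Q$ would contain a leaf of level $\ge j+2$.

On $3Q$ the function $E_{\mathcal T}W$ thus equals $I_{j-2}$ plus boundedly many terms of the levels $j-1$ and $j$. It depends linearly on $W|_{\Omega\cap CQ}$, with $C$ independent of $\Lambda$. This dependence is bounded in $L_2$ and reproduces $\Pi$. Apply it to $W-P_QW$, use the inverse estimate and (2.1.3), and sum over the leaves. ∎

**COARSE** $[V',\mathcal S',\varepsilon,\delta]\to(V'',\mathcal T'')$

(i) Set $\tilde\alpha(R):=\alpha(R;V')$ for $R\in\mathcal S'^{(k(\delta))}$, and $\tilde\alpha(R):=0$ otherwise.

(ii) Apply **TREE** to $t(Q):=\sum_{R\subset Q}\tilde\alpha(R)^2$, starting from the minimal tree, with tolerance $C_*\delta\varepsilon$. Call the result $\mathcal T_2$.

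(iii) Set $\mathcal T'':=\mathcal T_2^+$ and $V'':=E_{\mathcal T''}V'$.

The constant $C_*$ is fixed in Section 4.1, independently of $\delta$.

**3.5. Convergence.**

PROPOSITION 3.6. *There is a $\delta>0$ such that* **CORR** *followed by* **COARSE** *maps every $\varepsilon$-admissible pair to an $\varepsilon/2$-admissible pair.*

**Proof:** For each leaf $Q$ of $\mathcal S'$ apply (2.3.1) to $\mathcal G(V'-P)1_{3Q}$, with the best $P\in\Pi$. By Lemma 3.3 this gives $\|\tilde\alpha-\alpha(\cdot\,;V')\|_{\ell_2}\lesssim\delta\varepsilon$. Lemmas 2.3 and 3.3 also give $\|\alpha(\cdot\,;U-V')\|_{\ell_2}\lesssim\delta\varepsilon$. We record the consequence

$$\|\tilde\alpha-\alpha(\cdot\,;U)\|_{\ell_2}\lesssim\delta\varepsilon. \tag{3.5.1}$$

By the first of these bounds and step (ii), $\sum_{R\notin\mathcal T_2}\alpha(R;V')^2\lesssim(\delta\varepsilon)^2$. If $Q$ is a leaf of $\mathcal T_2^+$, then no cube of level $j(Q)$ in $\Lambda Q$ belongs to $\mathcal T_2$. Lemma 3.4 and bounded overlap yield

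$$\sum_{Q\in\partial\mathcal T''}|V'-P_QV'|^2_{\Omega\cap\Lambda Q}\lesssim(\delta\varepsilon)^2.$$

By Lemma 3.5 the output is $C\delta\varepsilon$-admissible, with $C$ independent of $\delta$. Take $\delta\le1/(2C)$. ∎

We fix this $\delta$ and a bound $\varepsilon_0\ge\|U\|_\Omega$, and put $\varepsilon_i:=2^{-i}\varepsilon_0$.

**SOLVE** $[\varepsilon]\to V(\varepsilon)$

Start with $V=0$ and the minimal tree, which form an $\varepsilon_0$-admissible pair. For $i=0,1,\dots$, as long as $\varepsilon_i>\varepsilon$, apply **CORR** and **COARSE** with the error bound $\varepsilon_i$. Return the wavelet coefficients of the last iterate.

## 4. Complexity Analysis

**4.1. Optimality.**

THEOREM 4.1. *Let $\Omega$ be a bounded connected Lipschitz domain, let $m_X\ge2$ and $m_M\ge1$, and let Assumptions $\Gamma$ and f hold. For every $f\in H^{-1}(\Omega)^d$ and $0<\varepsilon<\varepsilon_0$, the output $V(\varepsilon)=\mathbf v(\varepsilon)^T\Psi$ of* **SOLVE** *satisfies*

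$$\|U-V(\varepsilon)\|_\Omega\le\varepsilon,\qquad\#\operatorname{supp}\mathbf v(\varepsilon)\le C\,N(c\varepsilon).$$

*Apart from sorting, the number of operations is at most $C\sum_{\varepsilon_i>\varepsilon}N(c\varepsilon_i)$. The constants depend only on $\Omega$, on $\Psi$ and on the constants in Assumption f. In particular, if $N(\varepsilon)=O(\varepsilon^{-1/s})$ for some $s>0$, then output size and work are $O(\varepsilon^{-1/s})$.*

**Proof:** The error bound follows from Proposition 3.6. Consider one cycle, with an $\varepsilon$-admissible input $(V,\mathcal T)$. For $\eta\le\varepsilon$ let $\mathcal T_*$ be a tree realizing $N(\eta)$.

*The tree in* **RES**. We must show that resolving the boundary costs no more than resolving the solution. Put $\mathcal S_*:=(\mathcal T\cup\mathcal T_*^{(k_1)})^+$. By Remark 2.1 its leaves carry velocity polynomials $\pi_Q$ and $\pi_Q'$ with

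$$\sum_Q\|\nabla(u-\pi_Q)\|^2_{L_2(\Omega\cap\Lambda Q)}\lesssim\eta^2,\qquad\sum_Q\|\nabla(v-\pi_Q')\|^2_{L_2(3Q)}\lesssim\varepsilon^2.$$

Estimating the polynomial $\pi_Q-\pi_Q'$ on $Q^\circ$ and using $\|U-V\|_\Omega\le\varepsilon$, we obtain

$$\sum_Q\|\nabla(v-\pi_Q)\|^2_{L_2(3Q)}\lesssim\varepsilon^2.$$

Let $R$ run over the descendants of $Q$ on level $j(Q)+k$. Since $u=0$ on $\Gamma$, (2.1.3) gives

$$\sum_Rt(R;\pi_Q)\le t(Q;\pi_Q-u)\lesssim\|\nabla(u-\pi_Q)\|^2_{L_2(\Omega\cap\Lambda Q)}.$$

Moreover, $t(R;w)\lesssim\ell(R)^d\|\nabla w\|^2_{L_\infty(3R)}$, and only $O(2^{k(d-1)})$ of the $R$ meet $\Gamma$. Since $v-\pi_Q$ is a spline of level $j(Q)$ on $3Q$, it follows that

$$\sum_Rt(R;v-\pi_Q)\lesssim2^{-k}\|\nabla(v-\pi_Q)\|^2_{L_2(3Q)}.$$

Altogether, $t(\cdot\,;v)$ sums to at most $C(\eta^2+2^{-k}\varepsilon^2)$ over the leaves of $\mathcal S_*^{(k)}$. Take $\eta=c\varepsilon$ with $c$ small, and $k$ large but fixed. Then $\mathcal S_*^{(k)}$ is a competitor in Proposition 2.2. With (3.1.1) we conclude that the tree $\mathcal S$ of **RES** satisfies

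$$\#\mathcal S\lesssim\#\mathcal T+N(c\varepsilon). \tag{4.1.1}$$

*The tree in* **CORR**. The numbers $K$ and $k$ are fixed. Each wavelet in $\mathbf w$ therefore has size comparable to that of some cube $R\in\mathcal S$ and lies within $C\ell(R)$ of it. Each cube added in step (iii) is related in the same way to $R$ or to an ancestor of $R$. Hence $\#\operatorname{supp}\mathbf w+\#\mathcal S'\lesssim\#\mathcal S$.

*The tree in* **COARSE**. Now take $\eta=\delta\varepsilon$. For each leaf $Q$ of $\mathcal T_*$ apply Lemma 2.3 to $\mathcal G(U-P)1_{\Omega\cap3Q}$, with the best $P\in\Pi$. This gives

$$\sum_{R\notin\mathcal T_*^{(k_1)}}\alpha(R;U)^2\lesssim(\delta\varepsilon)^2.$$

By (3.5.1) the same holds for $\tilde\alpha$, with a constant that depends neither on $\delta$ nor on $C_*$. We fix $C_*$ so large that $\mathcal T_*^{(k_1)}$ is a competitor in Proposition 2.2. Then

$$\#\mathcal T''\lesssim N(\delta\varepsilon). \tag{4.1.2}$$

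This bound does not involve the previous trees.

*Output and work.* A wavelet of level $i$ can occur in (3.4.1) only if its dual meets a finer B-spline of that sum. It is then near a cube of $\mathcal T''$ of level $i$. So $V''$ has $O(\#\mathcal T'')$ wavelet coefficients, and the local fast wavelet transform finds them in linear time.

The polynomial pieces of $V$ and $V'$ on the leaves of the trees above are found by one downward pass with the refinement equations. One upward pass gives their moments on all cubes of these trees that lie in $\Omega$, and their integrals over the sets $\Gamma\cap Q$. Each entry of $\tilde{\mathbf r}$, each $P_QV'$ and each $\tilde\alpha(Q)$ then costs $O(1)$. The same is true of each entry of $\mathbf L_k$.

One cycle thus costs $O(\#\mathcal T+N(c\varepsilon))$ operations. By (4.1.2) for the preceding cycle, this is $O(N(c\varepsilon))$. Summing over the cycles completes the proof. ∎

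**4.2. Best $N$-Term Rates.** Let $D\subset\mathbb R^n$ be a bounded Lipschitz domain and $t\in\{0,\frac12,1\}$. From now on $1/\tau=s+1/2$. Define

$$s_t(g):=\sup\{s>0:\ g\in B^{t+ns}_\tau(L_\tau(D))\},\qquad s(U):=\min\{s_1(u),s_0(p)\}.$$

The number $s_t(g)$ is the supremum of the rates of best $N$-term approximation of $g$ in $H^t$ by sufficiently regular wavelets [12]. For dyadic $Q$ of side $\le1$ meeting $D$, let $e_m(Q)$ be the error of best approximation of $g$, in the seminorm of $H^t(D\cap3Q)$, by polynomials of coordinate degree $<m$. The next proposition collects standard facts in the form we need. Constants may now depend on the functions involved.

PROPOSITION 4.2. *Let $g\in H^{t+\eta}(D)$ for some $\eta>0$.*

*(a) If $s<s_t(g)$ and $m>t+ns$, then $(e_m(Q))_Q\in\ell_\tau$.*

*(b) Suppose that, for some $m$ and every small $\varepsilon$, one can remove $O(\varepsilon^{-1/s})$ cubes so that on each level the remaining ones satisfy $\sum e_m(Q)^2\lesssim\varepsilon^2$. Then $s_t(g)\ge s$.*

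**Proof:** (a) Extend $g$ by Rychkov's universal operator [23]. Interpolation with $H^{t+\eta}$ places the extension in $B^{t+ns+\delta}_\tau(L_\tau)$ for all small $\delta>0$. Whitney's estimate then gives $\sum_{j(Q)=j}e_m(Q)^\tau\lesssim2^{-j\delta\tau}$.

(b) We may increase $m$. By the extra Sobolev regularity, $e_m(Q)>\lambda$ occurs only on $O(|\log\lambda|)$ levels. Taking $\varepsilon=\lambda^{s\tau}$, we find that it occurs for $O(\lambda^{-\tau}|\log\lambda|)$ cubes. So $(e_m(Q))\in\ell_{\tau'}$ whenever $1/\tau'=s'+1/2$ with $0<s'<s$. The Poincaré and Hölder inequalities give

$$\sum_Q\Big(\ell(Q)^{-t-ns'}\inf_\pi\|g-\pi\|_{L_{\tau'}(D\cap3Q)}\Big)^{\tau'}<\infty.$$

This is the description of $B^{t+ns'}_{\tau'}(L_{\tau'}(D))$ by local polynomial approximation [12, 13]. ∎

For $f\in L_2(\Omega)^d$ one has $U\in H^{1+\eta}\times H^\eta$ for some $\eta>0$ [20], so Proposition 4.2 applies to $U$.

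COROLLARY 4.3. *Under the assumptions of Theorem 4.1, let $f\in L_2(\Omega)^d$. Then output size and work, apart from sorting, are $O(\varepsilon^{-1/s})$ for every*

$$s<\min\{s(U),\ (m_X-1)/d,\ m_M/d\}.$$

**Proof:** By (a), the cubes with $e(Q)>\lambda$, together with the levels $0$ and $1$, form a tree of size $O(\lambda^{-\tau})$. Its squared error is $O(\lambda^{2-\tau})$. Hence $N(\varepsilon)=O(\varepsilon^{-1/s})$. ∎

## 5. Regularity Theory for the Stokes Problem

**5.1. The Rate of the Boundary.** Fix a finite atlas. Each chart consists of orthonormal coordinates $(x',x_d)$, a ball $B_i\subset\mathbb R^{d-1}$ and a Lipschitz function $\varphi_i$, such that $\Omega=\{x_d>\varphi_i(x')\}$ near the graph over $\overline{B_i}$. The graphs over the open balls cover $\Gamma$. For a $C^1$ domain we take $\varphi_i\in C^1$. Put

$$s(\Gamma):=\min_is_{1/2}(\varphi_i|_{B_i})=\sup\big\{s:\ \varphi_i\in B_\tau^{1/2+(d-1)s}(L_\tau(B_i))\text{ for all }i\big\}.$$

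In this section $f\in C^\infty(\overline\Omega)^d$, and we write $U_f$ for the solution. By the Sobolev regularity just quoted, $\mathcal GU_f\in L_\gamma(\Omega)$ for some $\gamma>2$. On $C^1$ domains this holds for every $\gamma<\infty$ [17].

THEOREM 5.1. *Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain.*

*(i) If $f$ is smooth and $\mathcal GU_f\in L_\gamma(\Omega)$ with $2<\gamma<\infty$, then $s(U_f)\ge(1-2/\gamma)\,s(\Gamma)$.*

*(ii) If $\Omega$ is of class $C^1$, then $s(U_f)\ge s(\Gamma)$ for all smooth $f$. Equality holds for all $f$ outside a proper linear subspace of $C^\infty(\overline\Omega)^d$.*

*(iii) If $d=2$, the following are equivalent: $s(\Gamma)=\infty$; $s(U_f)=\infty$ for all smooth $f$; $s(U_f)=\infty$ for the single force $f=(-x_2,x_1)$.*

For example, insert into one side of a polygon an arc $\varphi(t)=\sum_n2^{-n}|t-t_n|$, with $(t_n)$ dense in an interval. The functions $|t-t_n|$ are uniformly bounded in each $B^{1/\tau}_\tau(L_\tau)$, so $s(\Gamma)=\infty$. Although corners are dense in this arc, **SOLVE** reaches any prescribed rate for smooth forces once the orders are large enough.

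In the proofs $\Lambda$ is taken as large as needed. All trees are assumed to contain a fixed, sufficiently large number of full levels.

**5.2. From the Boundary to the Flow.**

LEMMA 5.2. *Let $x$ lie on the graph of a chart $\varphi$, and let $r$ be small. Let $b$ be the error of best approximation of $\varphi$, in the seminorm of $H^{1/2}(B(x',4r))$, by polynomials of a fixed degree. Put*

$$A:=1+\Big(r^{-d}\int_{\Omega\cap B(x,Cr)}|\mathcal GU|^\gamma\Big)^{1/\gamma}.$$

*There is a smooth pair $Z$ on $B(x,r)$ with*

$$\|\nabla^n\mathcal GZ\|_{L_\infty}\le C_nAr^{-n}\quad(n\ge0),\qquad|U-Z|_{\Omega\cap B(x,r)}\lesssim A\,r^{d/2}\big(b\,r^{-d/2}\big)^{1-2/\gamma}.$$

**Proof:** Rescale to $x=0$ and $r=1$, dividing $u$ and $\varphi$ by $r$. The force stays bounded in every $C^n$. Let $\pi$ be the best polynomial, chosen with the same mean as $\varphi$. Since $\varphi$ is Lipschitz, $b\lesssim1$ and $\pi$ has bounded coefficients.

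Let $g:=\chi(\varphi-\pi)$, where $\chi\in C_c^\infty(B(0,4))$ equals one on $B(0,3)$. With a mollifier $\rho$, put $h(y',t):=(\rho_{\kappa t}*g)(y')$ for $t>0$. For a small fixed $\kappa$ one has $|\partial_th|\le\frac12$ and $|\nabla h|\lesssim1$. On bounded strips, $\|h\|_{H^1}\lesssim\|g\|_{H^{1/2}}\lesssim b$. The map

$$\Phi(y',\pi(y')+t):=(y',\pi(y')+t+h(y',t))$$

is bi-Lipschitz from $D:=\{|y'|<3,\ 0<t<T\}$ into $\Omega$, and it takes the bottom of $D$ into $\Gamma$. Fix $T$ so large that the image of $D':=\{|y'|<2,\ 0<t<T/2\}$ contains $\Omega\cap B(0,1)$.

We have $|\nabla\Phi-I|\lesssim|\nabla h|$. Changing variables in the weak formulation shows that $U\circ\Phi$ solves the Stokes system on $D$ with force $f+F$ and divergence $G$, where

$$\|F\|_{H^{-1}(D)}+\|G\|_{L_2(D)}\lesssim\big\||\nabla h|\,|\mathcal GU|\circ\Phi\big\|_{L_2(D)}+\|h\|_{H^1}\lesssim Ab^{1-2/\gamma}.$$

The last step uses Hölder's inequality and the $L_2$ and $L_\infty$ bounds for $\nabla h$.

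Let $Z_1$ solve the Stokes problem on $D$ with force $F$, with divergence $G$ minus its mean, and with zero boundary values. Its norm is $O(Ab^{1-2/\gamma})$. The pair $Z:=U\circ\Phi-Z_1$ has a smooth force and constant divergence, and its velocity vanishes on the polynomial bottom of $D$. Classical boundary regularity [16] bounds all its derivatives on $D'$ by $C_nA$. Extend it to $\mathbb R^d$ with the same bounds.

On $\Omega\cap B(0,1)$ we have

$$U-Z=Z_1\circ\Phi^{-1}+(Z\circ\Phi^{-1}-Z),$$

and the last term has norm $O(A\|h\|_{H^1})$. ∎

**Proof of Theorem 5.1 (i):** Let $s<s(\Gamma)$. Assign to each boundary cube of a fixed fine level a chart containing it well inside, and use that chart for all its descendants. For a boundary cube $Q$ pick $x_Q\in\Gamma\cap Q$. Let $b(Q)$ be the number $b$ of Lemma 5.2 for $x_Q$ and $r=6\sqrt d\,\ell(Q)$.

The numbers $b(Q)$ do not increase from parent to child. By Proposition 4.2 (a) they belong to $\ell_\tau$ if the degree is large. Given $N$, put $\lambda:=N^{-1/\tau}$. The boundary cubes with $b(Q)>\lambda$ and the coarse levels form a tree $\mathcal T$ of size $O(N)$.

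Let $Q$ be a leaf of $\mathcal T^+$, and put $A_Q:=1+(|Q|^{-1}\int_{\Omega\cap\Lambda Q}|\mathcal GU|^\gamma)^{1/\gamma}$. By bounded overlap, $\sum_Q|Q|A_Q^\gamma\lesssim1$. If $5Q\subset\Omega$, set $Z_Q:=U$. By interior regularity it satisfies the derivative bounds of Lemma 5.2 on $3Q$. Otherwise $5Q$ meets a boundary cube $Q'$ of the same level. This cube is not in $\mathcal T$, so $b(Q')\le\lambda$. Lemma 5.2 at $x_{Q'}$ provides $Z_Q$ on $3Q$. By Hölder's inequality,

$$\sum_Q|U-Z_Q|^2_{\Omega\cap3Q}\lesssim\sum_Q(|Q|A_Q^\gamma)^{2/\gamma}\lambda^{2(1-2/\gamma)}\lesssim(N\lambda^2)^{1-2/\gamma}=N^{-2s(1-2/\gamma)}.$$

Fix $\delta>0$ and add $k$ generations to $\mathcal T^+$, where $2^k\sim N^\delta$. On the new patches replace $\mathcal GZ_Q$ by its Taylor polynomials of degree $<n$, with $\delta n\ge s$. These are of the form $\mathcal GP$ for polynomial pairs $P$. The additional squared error is at most $C2^{-2kn}\sum_Q|Q|A_Q^2\lesssim N^{-2s}$.

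We have found a tree of size $O(N^{1+\delta d})$ with error $O(N^{-s(1-2/\gamma)})$. The same error bound holds on each level outside this tree. Apply Proposition 4.2 (b), and let $\delta\to0$ and $s\to s(\Gamma)$. ∎

**5.3. From the Flow to a $C^1$ Boundary.** We shall recover $\Gamma$ as the zero set of the velocity. This requires a substitute for the Hopf lemma, which we obtain by a Campanato iteration around shear flows. Let $\nu$ be the inner unit normal. For $x\in\Gamma$ and $0\neq a\perp\nu(x)$ put

$$X(u;x,r,a):=\frac{\|\nabla u-a\otimes\nu(x)\|_{L_2(\Omega\cap B(x,r))}}{|a|\,r^{d/2}}.$$

LEMMA 5.3. *Let $\Omega$ be of class $C^1$. There are $f_1,\dots,f_J\in C_c^\infty(\Omega)^d$, with velocities $u_1,\dots,u_J$, and a function $\zeta$ with $\zeta(r)\to0$ as $r\to0$, with the following property. For every $x\in\Gamma$ and small $r$ there are $\iota$ and $a\perp\nu(x)$ such that*

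$$X(u_\iota;x,r,a)\le\zeta(r),\qquad|a|\ge c_\kappa r^\kappa\quad\text{for every }\kappa>0.$$

*The constants $c_\kappa>0$ do not depend on $x$ or $r$.*

**Proof:** *Step 1.* There are $C_0\ge1$ and $\theta=X_0=1/(4C_0)$, depending only on $d$, and for each $\delta>0$ a radius $r_\delta$, such that the following holds. Let $r\le r_\delta$, and let $u$ solve the force-free system in $\Omega\cap B(x,r)$ and vanish on $\Gamma$. If $X:=X(u;x,r,a)\le X_0$, then some $a'\perp\nu(x)$ satisfies

$$|a'-a|\le(C_0X+\delta)|a|,\qquad X(u;x,\theta r,a')\le X/2+\delta. \tag{5.3.1}$$

Consider first a half-ball centered at $0$, with $r=|a|=1$. The difference $u(y)-(\nu\cdot y)a$ is a force-free velocity that vanishes on the flat boundary and whose gradient has $L_2$ norm $X$. Its first and second derivatives near $0$ are $O(X)$. Its gradient at $0$ has the form $b\otimes\nu$, and $b\perp\nu$ because the divergence vanishes. For a suitable $C_0$, the vector $a':=a+b$ satisfies (5.3.1) with $\delta=0$.

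The general case follows by compactness. Take a sequence of counterexamples with $r\to0$, and rescale and rotate them. The boundaries converge to a hyperplane in $C^1$. The velocities, extended by zero, have a subsequence converging weakly in $H^1$ and strongly in $L_2$. By the Nečas inequality the normalized pressures may be assumed to converge weakly in $L_2(B(0,\frac12))$. The limit solves the problem on the half-ball.

For $\chi\in C_c^\infty(B(0,\frac12))$ the energy identity reads

$$\int\chi|\nabla u|^2=-\int(\nabla u-pI):(u\otimes\nabla\chi).$$

Its right-hand side converges to that of the limit. Hence the gradients converge strongly on $B(0,\theta)$, and the flat case yields a contradiction.

*Step 2.* We construct a flow for which the iteration can start. Take coordinates centered at $x_0\in\Gamma$ with $\nu(x_0)=e_d$. Given a small $\delta$, choose $r\le r_{X_0/2}$ so small that $\Gamma\cap B(0,5r)\subset\{|x_d|<\delta r\}$.

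Let $g$ be smooth and convex, with $g=0$ below $2\delta r$ and $g'=1$ above $3\delta r$. Let $H(t):=\int_0^tg$. Take $\chi\in C_c^\infty(B(0,5r))$ equal to one on $B(0,4r)$, and put

$$w:=\partial_d\big(\chi H(x_d)\big)e_1-\partial_1\big(\chi H(x_d)\big)e_d.$$

This field is solenoidal, belongs to $C_c^\infty(\Omega)^d$, and equals $g(x_d)e_1$ on $B(0,4r)$.

Let $0\le\chi_1\le1$ be smooth, supported in $B(0,3r)$ and equal to one on $B(0,2r)$. Put $f:=-(1-\chi_1)\Delta w$. The corresponding velocity satisfies

$$\|\nabla(u-w)\|_{L_2(\Omega)}\le\|\chi_1g''(x_d)\|_{H^{-1}(\Omega)}\lesssim\delta^{1/2}r^{d/2},$$

because $g''$ has integral one and is supported within distance $4\delta r$ of $\Gamma$. Hence $X(u;x_0,r,e_1)\lesssim\delta^{1/2}$, which is less than $X_0$ for small $\delta$. By continuity, $X(u;x,r,a)<X_0$ for all $x\in\Gamma$ near $x_0$, with $a$ the tangential projection of $e_1$. Moreover $f=0$ on these balls $B(x,r)$. Finitely many such neighbourhoods cover $\Gamma$.

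*Step 3.* Iterate (5.3.1) along the radii $\theta^nr$. The bound $X\le X_0$ persists. Since $\delta$ in (5.3.1) may tend to zero with the radius, we get $X\to0$ and $|a_{n+1}|/|a_n|\to1$, uniformly in $x$. Both assertions follow. Intermediate radii cost only a factor $\theta^{-d/2}$. ∎

**Proof of Theorem 5.1 (ii):** The inequality follows from (i) by letting $\gamma\to\infty$. The forces with $s(U_f)>s(\Gamma)$, together with $0$, form a linear subspace. It thus suffices to show that $s(\Gamma)\ge s$ whenever $s<s(U_{f_\iota})$ for all the forces of Lemma 5.3.

By the proof of Corollary 4.3 and Remark 2.1, there are a graded tree $\mathcal T$ of size $O(\varepsilon^{-1/s})$ and polynomials $\pi_{\iota,Q}$ of a fixed degree with

$$\sum_{Q\in\partial\mathcal T}E_Q^2\lesssim\varepsilon^2,\qquad E_Q:=\max_\iota\|\nabla(u_\iota-\pi_{\iota,Q})\|_{L_2(\Omega\cap\Lambda Q)}.$$

Fix a chart $\varphi=\varphi_i$. Let $Q$ be a leaf containing a point $x$ of the graph over $B_i$. Put $r:=4\sqrt d\,\ell(Q)$ and $B_Q:=B(x',r)$. Take $\iota$ and $a$ from Lemma 5.3 for the radius $Mr$, where $M$ is large in terms of the Lipschitz constant of $\varphi$. We claim that there is a smooth $\psi_Q$ on $B_Q$ with

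$$|\nabla^n\psi_Q|\le C_nr^{1-n}\quad(n\ge1),\qquad|\varphi-\psi_Q|_{H^{1/2}(B_Q)}\lesssim\min\{r^{d/2},E_Q/|a|\}. \tag{5.3.2}$$

Let $\beta:=E_Q/(|a|r^{d/2})$. If $\beta$ exceeds a small fixed number, a constant $\psi_Q$ will do. Otherwise rescale to $x=0$ and $r=1$, and consider the scalar polynomial $\pi:=\pi_{\iota,Q}\cdot a/|a|^2$. Since $u_\iota=0$ on $\Gamma$, (2.1.3) allows us to adjust its constant term so that

$$\|\pi\|_{H^{1/2}(\Gamma\cap B(0,M))}\lesssim\beta.$$

By Lemma 5.3 and equivalence of norms for polynomials, $\pi$ is as close as we wish to $y\mapsto\nu(x)\cdot y$ in $C^1(B(0,M))$. In particular $\partial_d\pi\ge c>0$ there. The zero set of $\pi$ over $B_Q$ is therefore the graph of a function $\psi_Q$ with bounded derivatives. We have

$$\pi(y',\varphi(y'))=(\varphi-\psi_Q)(y')\int_0^1\partial_d\pi\big(y',(\psi_Q+t(\varphi-\psi_Q))(y')\big)\,dt.$$

The reciprocal of the integral is uniformly Lipschitz, so it is a bounded multiplier on $H^{1/2}(B_Q)$. This proves (5.3.2).

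Choose $L$ with $Ld\ge2+1/s$, and fix $\delta>0$. For leaves with $\ell(Q)<\varepsilon^L$ we use the first bound in (5.3.2). For the others, $|a|^{-1}\lesssim\varepsilon^{-\delta}$ by Lemma 5.3. Hence

$$\sum_Q|\varphi-\psi_Q|^2_{H^{1/2}(B_Q)}\lesssim\varepsilon^{2-2\delta}.$$

Call a dyadic cube $I\subset\mathbb R^{d-1}$ meeting $B_i$ *resolved* if $3I\subset B_Q$ and $\ell(I)\le\varepsilon^\delta\ell(Q)$ for one of these leaves. On a resolved cube approximate $\varphi$ by a Taylor polynomial of $\psi_Q$. If the degree is large in terms of $\delta$, the squared errors on each level sum to $O(\varepsilon^{2-2\delta})$.

To count the unresolved cubes $I$, take a point of the graph over $I\cap B_i$ and the leaf $Q$ containing it. For small $\varepsilon$ we must have $\ell(I)>\varepsilon^\delta\ell(Q)$. Each leaf accounts for $O(\varepsilon^{-\delta(d-1)})$ such cubes with $\ell(I)\le\ell(Q)$. If $\ell(I)>\ell(Q)$, we charge $I$ to the ancestor of $Q$ of side $\ell(I)$. Each cube of $\mathcal T$ is charged boundedly often.

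There are thus $O(\varepsilon^{-1/s-\delta(d-1)})$ unresolved cubes. Apply Proposition 4.2 (b) and let $\delta\to0$ to obtain $s_{1/2}(\varphi_i|_{B_i})\ge s$. ∎

**5.4. Planar Lipschitz Domains.** Near a corner the flow need not resemble a shear. The curl of the force, however, prevents it from being too flat.

**Proof of Theorem 5.1 (iii):** By (i) it remains to show that $s(\Gamma)=\infty$ if $s(U)=\infty$ for $f=(-x_2,x_1)$. For this force,

$$\Delta\operatorname{curl}u=-2. \tag{5.4.1}$$

Fix a small $\delta>0$. There are a graded tree of size $O(\varepsilon^{-\delta})$ and polynomial fields $\pi_Q$, of a degree independent of $\varepsilon$, such that $\|\nabla(u-\pi_Q)\|_{L_2(\Omega\cap\Lambda Q)}\lesssim\varepsilon$ for each leaf $Q$.

Fix a chart $\varphi=\varphi_i$ and a leaf $Q$ of side $\ell$ meeting the graph over $B_i$. In the coordinates of the chart, let $D=J\times J'$ be a closed rectangle with sides $\sim\ell$ that contains $Q$ and the graph over $J$. If $\ell<\varepsilon^{1/10}$, a constant approximates $\varphi$ in $L_1(J)$ with error $O(\varepsilon^{1/5})$.

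Now let $\ell\ge\varepsilon^{1/10}$, and write $\pi=\pi_Q$. By (2.1.3) we may assume that $\ell^{-1/2}\|\pi\|_{L_2(\Gamma\cap D)}\lesssim\varepsilon$. Also $\ell\|\nabla\pi\|_{L_\infty(D)}\lesssim\|\nabla\pi\|_{L_2(Q^\circ)}\lesssim1$. Interpolation between these two bounds shows that the graph over $J$ lies in

$$S:=\{y\in D:\ |\pi(y)|\le C\varepsilon^{2/3}\}.$$

By (5.4.1) the polynomial $\Delta\operatorname{curl}\pi+2$ has norm $O(\varepsilon)$ in $H^{-2}(Q^\circ)$. Its maximum on $D$ is therefore $O(\varepsilon\ell^{-3})$, which is less than one for small $\varepsilon$. Third derivatives in four fixed, pairwise independent directions determine all third derivatives. So at each point of $D$, some component of $\pi$ has a third derivative of modulus $\ge c$ in one of these directions.

On a line in that direction, this inequality holds on boundedly many intervals. Within each of them the component has modulus $\le C\varepsilon^{2/3}$ only on a set of length $O(\varepsilon^{2/9})$. By Fubini's theorem,

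$$|S|\lesssim\varepsilon^{2/9}.$$

It is essential that this exponent does not depend on the degree of $\pi$.

The set $S$ is compact and semialgebraic, of bounded complexity. By cylindrical decomposition [3], $J$ splits into boundedly many points and open intervals. Over each such interval, $S$ is a finite disjoint union of relatively closed bands, possibly degenerate, between continuous semialgebraic functions of bounded complexity. The graph of $\varphi$ over the interval is connected, so it lies in a single band. The lower boundary $\psi$ of that band satisfies $\|\varphi-\psi\|_{L_1}\le|S|$.

We approximate $\psi$ by an argument of Yomdin [25]. Fix $n$. After boundedly many further subdivisions, $\psi$ is of class $C^{n+1}$ and its first $n+1$ derivatives do not change sign. Since $\psi$ is bounded, the mean value theorem and induction give

$$|\psi^{(n)}(t)|\lesssim\operatorname{dist}(t,\text{endpoints})^{-n}.$$

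Discard the $\varepsilon$-neighbourhoods of the endpoints, grade the rest dyadically, and cut each dyadic part into $\lceil\varepsilon^{-1/n}\rceil$ equal pieces. Taylor expansion yields an approximation of degree $<n$ with $O(\varepsilon^{-2/n})$ pieces and $L_1$ error $O(\varepsilon)$.

The intervals $J$ cover $B_i$. Altogether, $\varphi$ has piecewise polynomial approximations with $O(\varepsilon^{-\delta-2/n})$ pieces and $L_1(B_i)$ error $O(\varepsilon^{1/5-\delta})$. Since $\delta$ and $n$ are arbitrary, the rates of free knot approximation of $\varphi$ in $L_1$ are arbitrarily high.

By Petrushev's inverse theorem [22], a rate exceeding $r$ implies $\varphi\in B^r_\varrho(L_\varrho)$ with $1/\varrho=r+1$. This therefore holds for every $r$. As $\varphi$ is Lipschitz, its moduli of smoothness of order $n>r$ satisfy

$$\omega_n(\varphi,h)_{3\varrho}\le\omega_n(\varphi,h)_\varrho^{1/3}\,\omega_n(\varphi,h)_\infty^{2/3}\lesssim h^{(r+2)/3}.$$

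With $\tau=3\varrho$ the exponent equals $1/\tau+1/3$. Hence $\varphi\in B^{1/\tau}_\tau(L_\tau)$ for arbitrarily small $\tau$. For $d=2$ this says that $s(\Gamma)=\infty$. ∎
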